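# A sharp lower bound for locally feasible distributed methods with inconsistent fixed point constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed method of Ekkarntrong, Arunrat and Nimana, each user returns a point of a common compact convex set that satisfies a Fejér inequality for its private constraint, up to a vanishing error. These points are then averaged. We determine how far their feasibility estimate extends to inconsistent constraints. No method composed of such local steps and convex combinations, whatever its order, weights or memory, can guarantee a violation smaller than $\kappa(\sigma)$ times the least-squares violation. Here $\sigma\in(0,1]$ is the constant in the Fejér inequality, $\kappa(\sigma)>1$ is explicit, and $\kappa(1)=(1+\sqrt2)/2$. A new relaxed projection attains the bound for every $\sigma$, whereas ordinary projections have the exact factor $4/3$. For arbitrary $\rho$-strongly quasi-nonexpansive operators we also find the exact constant for the averaged residual, which changes form at $\rho=1/2$.

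**MSC:** 47H09; 47J25; 65K10; 90C25

**Keywords:** Distributed optimization; Fixed point; Inconsistent constraints; Lower bound

## 1 Introduction

Let $C_i$, $i\in\mathcal I:=\{1,\dots,m\}$, be nonempty closed convex subsets of the Euclidean space $\mathbb R^k$, where $C_i$ is the private constraint of user $i$. Let $X_0$ be a nonempty compact convex constraint shared by all users. Sets built from independent or noisy data may have no common point in $X_0$. Given weights $\omega_i>0$ with sum one, put $d_i(x):=\operatorname{dist}(x,C_i)$ and

$$\Phi(x):=\Big(\sum_{i\in\mathcal I}\omega_i d_i(x)^2\Big)^{1/2},\qquad \delta:=\min_{x\in X_0}\Phi(x).$$

The least violation $\delta$ is reached in the limit by the method of Combettes and Bondon [8], whose simplest form is

$$x_{n+1}=P_{X_0}\Big(\sum_{i\in\mathcal I}\omega_iP_{C_i}x_n\Big).\tag{1}$$

Here $P_C$ is the metric projection onto $C$. In (1), the common constraint is enforced only after the users' points have been combined.

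Other methods enforce $X_0$ in every local step, as the random projection method of Nedić [11] does. Ekkarntrong, Arunrat and Nimana [10] use this device to obtain bounded iterates under the following assumptions, which we keep throughout:

- (A1) $T_i:\mathbb R^k\to\mathbb R^k$ is $\rho$-strongly quasi-nonexpansive, with $\rho>0$ and $\operatorname{Fix}T_i=C_i$;
- (A2) $f_i:\mathbb R^k\to\mathbb R$ is convex;
- (A3) $X_0$ is nonempty, compact and convex.

From $x_1\in X_0$ and stepsizes $\gamma_n>0$, their method calculates

$$x_{n,i}=\operatorname*{argmin}_{u\in X_0}\Big\{f_i(u)+\frac1{2\gamma_n}\|u-T_ix_n\|^2\Big\},\qquad x_{n+1}=\sum_{i\in\mathcal I}\omega_ix_{n,i}.\tag{2}$$

For $\delta=0$ and $\gamma_n=\gamma_1n^{-b}$ with $0<b<1$, they prove in [10, Theorem 3.4] that

$$\mathcal R_n^2:=\frac1n\sum_{j=1}^n\sum_{i\in\mathcal I}\omega_i\|T_ix_j-x_j\|^2=O(n^{-b}).\tag{3}$$

No single user can check that $\delta=0$. It is therefore natural to ask whether (2), or a better method of the same kind, reaches the least violation when $\delta>0$. The following notion, modeled on inequality (8) of [10], specifies the methods we consider.

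**Definition 1.1** Let $\sigma\in(0,1]$, $\eta\ge0$ and $x\in X_0$. A point $z$ is a *$(\sigma,\eta)$-step of user $i$ from $x$* if $z\in X_0$ and

$$\|z-y\|^2\le\|x-y\|^2-\sigma d_i(x)^2+\eta\qquad\text{for all }y\in X_0\cap C_i.\tag{4}$$

A $(\sigma,0)$-step is called a *$\sigma$-step*.

For example, $P_{X_0}P_{C_i}x$ is a $1$-step, and so is $P_{X_0\cap C_i}x$ when it exists. For $0<\lambda<2$, the point $P_{X_0}(x+\lambda(P_{C_i}x-x))$ is a $\lambda(2-\lambda)$-step. The error $\eta$ accounts for the objective functions.

Define

$$\kappa(\sigma):=\Big(1-\max_{0\le p\le1}\frac{\sigma p(1-p)}{1+\sqrt{1-\sigma+\sigma p^2}}\Big)^{-1},\qquad\text{so that}\qquad\kappa(1)=\frac{1+\sqrt2}2.\tag{5}$$

Our main result is that $\kappa(\sigma)$ is exactly the best ratio $\Phi/\delta$ that $\sigma$-steps and convex combinations can guarantee, over all dimensions, problems and starting points. The lower bound (Theorem 3.1) allows adaptive weights, sequential or random orders, delays, memory and full knowledge of the data. The upper bound (Theorem 4.4) is attained by (2) with a new choice of the operators $T_i$, and it retains the rate in (3).

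We also prove that (2) with $T_i=P_{C_i}$ and $\gamma_n\to0$ has the exact ratio $4/3$ (Theorem 5.1). Under (A1)–(A3) alone, we extend (3) to $\delta>0$ with the best possible coefficient of $\delta$ (Theorem 5.2). The lower bound does not cover methods such as (1), whose local points may leave $X_0$, nor extrapolation, nor local steps whose constants $\sigma$ tend to zero.

Let us compare these results with earlier work, for which [5] is a survey. Censor and Tom [4] proved that bounded string-averaging sequences converge in the inconsistent case. This covers (2) with $f_i=0$ and $T_i=P_{C_i}$, but does not estimate the violation of the limit. Baillon, Combettes and Cominetti [1] showed that cycles of projections onto three or more sets have no variational characterization. For linear systems, Censor, Eggermont and Gordon [3] recovered least-squares solutions by letting the relaxation vanish. The drawbacks of averaging local updates are studied in [12, 14]. For a strongly convex total cost, Choi and Kim [7] bounded the bias of locally projected gradient steps by a multiple of the square root of the stepsize.

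Multiplicative bounds appear in online learning [6], and that argument gives the factor $2$ for projections in our setting, in time average. Our proof of the upper bound $4/3$ adapts the variational-inequality argument of Correa, Schulz and Stier-Moses [9] for the routing bound of Roughgarden and Tardos [13]. To our knowledge, neither a lower bound for the whole class of Definition 1.1 nor an optimal method in it was known.

## 2 Preliminaries

An operator $T$ with a fixed point is *$\rho$-strongly quasi-nonexpansive* if

$$\|Tx-y\|^2\le\|x-y\|^2-\rho\|Tx-x\|^2\qquad(x\in\mathbb R^k,\ y\in\operatorname{Fix}T).$$

For a nonempty closed convex set $C$, we have $\langle x-P_Cx,y-P_Cx\rangle\le0$ for all $y\in C$. Moreover, for $0<\lambda<2$, the operator $T=\mathrm{Id}+\lambda(P_C-\mathrm{Id})$ satisfies

$$\|Tx-Tx'\|^2\le\|x-x'\|^2-\lambda(2-\lambda)\|(x-P_Cx)-(x'-P_Cx')\|^2;\tag{6}$$

see [2, Chapters 3 and 4].

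We write $d_0(x):=\operatorname{dist}(x,X_0)$. Let $D$ be the diameter of $X_0$, let $L$ be a common Lipschitz constant of the $f_i$ on $X_0$, and put

$$E_n:=\frac1n\Big(D^2+2LD\sum_{j=1}^n\gamma_j\Big).$$

Thus $E_n\to0$ if $\gamma_n\to0$, and $E_n=O(n^{-b})$ for the stepsizes in (3).

**Proposition 2.1** *For every $y\in X_0$, the points in (2) satisfy*

$$\langle T_ix_n-x_{n,i},y-x_{n,i}\rangle\le\gamma_nL\|y-x_{n,i}\|,\tag{7}$$

$$\|x_{n,i}-P_{X_0}T_ix_n\|\le\gamma_nL,\qquad \|x_{n,i}-y\|^2\le\|P_{X_0}T_ix_n-y\|^2+2\gamma_nLD.\tag{8}$$

*Proof* By the optimality condition, the left side of (7) is at most $\gamma_n(f_i(y)-f_i(x_{n,i}))$. This proves (7). Put $z=P_{X_0}T_ix_n$, take $y=z$ in (7), and add $\langle T_ix_n-z,x_{n,i}-z\rangle\le0$. This gives the first inequality in (8). The second follows because $x_{n,i}$, $z$ and $y$ lie in $X_0$. □

In particular, if $P_{X_0}T_ix_n$ is a $\sigma$-step, then $x_{n,i}$ is a $(\sigma,2\gamma_nLD)$-step. This happens, for instance, when $\rho\|T_ix-x\|^2\ge\sigma d_i(x)^2$ on $X_0$.

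Fix $\sigma\in(0,1]$ and define

$$\tau(p):=\frac{\sigma}{1+\sqrt{1-\sigma+\sigma p^2}}\in[\sigma/2,\sigma]\qquad(0\le p\le1).$$

This is the unique solution $t\in[0,1]$ of

$$2t-(1-p^2)t^2=\sigma.\tag{9}$$

Let $\alpha$ be the maximum of $p(1-p)\tau(p)$, and let $p_*\in(0,1)$ be a maximizer. Then $\kappa:=\kappa(\sigma)=1/(1-\alpha)$. Since $\alpha\ge\sigma/8$, we have $\kappa>1+\sigma/8$. For $\sigma=1$, one finds $p_*=\sqrt2-1$ and $\alpha=3-2\sqrt2$, which gives the value in (5).

**Lemma 2.2** *There is $c>0$, depending only on $\sigma$, such that for all $A,B\ge0$, $p\in[0,1]$ and $t=\tau(p)$,*

$$tA\big[(1-tp(1-p))A-B\big]\ge\frac1{2c}\Big(\frac{A^2}{\kappa^2}-B^2\Big).$$

*Proof* The function $g=1/\tau$ is convex on $[0,1]$ and differentiable on $(0,1)$. By (9), it satisfies $\sigma g^2=2g-1+p^2$. Put $c=g(p_*)/\kappa$ and

$$G(p):=g(p)-p(1-p)-\frac c2-\frac{g(p)^2}{2c\kappa^2}.$$

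With $\theta=1/(2c\kappa^2\sigma)=\tau(p_*)/(2\kappa\sigma)\le1/2$, we have

$$G(p)=(1-2\theta)g(p)+(1-\theta)p^2-p+\theta-\frac c2,$$

so $G$ is convex. We also have

$$G(p)=\big[\alpha g(p)-p(1-p)\big]-\frac c2\Big(1-\frac{g(p)}{g(p_*)}\Big)^2.$$

The bracket is nonnegative and vanishes at $p_*$. Hence $G(p_*)=G'(p_*)=0$, and convexity gives $G\ge0$. Multiplying by $t^2A^2$ yields

$$tA^2(1-tp(1-p))\ge\frac c2t^2A^2+\frac{A^2}{2c\kappa^2}.$$

Finally, $\frac c2t^2A^2\ge tAB-B^2/(2c)$. □

## 3 Lower bound

We construct a convex set of poor points that attracts every string of local steps and that no local step can leave. The set $X_0$ is a long pyramid, the comparison point is its apex, and each user's constraint meets $X_0$ only in the base.

**Theorem 3.1** *Let $\sigma\in(0,1]$ and $1<\kappa'<\kappa(\sigma)$. There exist $m\in\mathbb N$, $\eta>0$, a polytope $X_0\subset\mathbb R^{m+1}$, half-spaces $C_1,\dots,C_m$, and nonempty polytopes $X_0=Z_0\supset Z_1\supset\cdots$, equal to one polytope $Z$ from some index on, with the following properties:*

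1. *Each $C_i$ meets $X_0$, but $X_0\cap\bigcap_iC_i=\emptyset$.*
2. *Every $(\sigma,\eta)$-step of any user from a point of $Z_j$ lies in $Z_{j+1}$.*
3. *There is $y^*\in X_0$ such that*
$$\frac1m\sum_{i\in\mathcal I}d_i(x)\ge\kappa'\max_{i\in\mathcal I}d_i(y^*)\qquad\text{for all }x\in Z.$$

*Proof* We first choose the parameters. Put $p=p_*$ and $h=(1-p)\tau(p)\in(0,1)$, so that $\alpha=ph$. Define

$$q(r):=r^2+\sigma(1-pr)^2-1,\qquad r_*:=\frac{1-h}{1-ph}\in(0,1).$$

Then $1-pr_*=\kappa(1-p)$. Equation (9) gives

$$(1-ph)^2-(1-h)^2=h(1-p)\big(2-(1+p)h\big)=\sigma(1-p)^2,$$

which means that $q(r_*)=0$. Since $q$ is strictly convex and $q(0)\le0$, it is positive and increasing on $(r_*,\infty)$.

Choose $r_*<r_1<r_2<1$ with $1-pr_2>\kappa'(1-p)$. Next choose integers $M\ge1/r_1$ and $m>M$ such that

$$1-pr_2-M/m\ge\kappa'(1-p).\tag{10}$$

Put $\eta=q(r_1)/3\in(0,1/3]$, and take $\ell>0$ so large that

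$$\ell^{-2}\le\eta,\qquad \ell^2(r_2^2-r_1^2)\ge M+2.\tag{11}$$

Write points of $\mathbb R\times\mathbb R^m$ as $x=(\ell r,u)$, and set

$$X_0:=\Big\{(\ell r,u):\ 0\le r\le1,\ \ 0\le u_j\le1-r\ \ (j\in\mathcal I),\ \ \sum_ju_j\le M(1-r)\Big\},$$

$$C_i:=\{(\ell r,u):\ u_i+pr\ge1\}.$$

With $\chi=(1+p^2/\ell^2)^{-1/2}$, every $x\in X_0$ satisfies

$$d_i(x)=\chi(1-pr-u_i)\ge\chi(1-p)r.\tag{12}$$

Thus $X_0\cap C_i$ consists of the points of $X_0$ with $r=0$ and $u_i=1$. It contains $(0,e_i)$, where $e_i$ is the $i$th unit vector. Since $m>M$, property 1 follows.

Now let $z=(\ell r',u')$ be a $(\sigma,\eta)$-step of user $i$ from $x=(\ell r,u)$. We consider two cases.

*Case 1: $r<r_1$.* Take $y=(0,e_i)$ in (4). Since $\|u-e_i\|^2\le M+1$, we obtain $\ell^2r'^2\le\ell^2r_1^2+M+1+\eta$. By (11), $r'\le r_2$.

*Case 2: $r\ge r_1$.* Let $\hat u$ be obtained from $u$ by replacing $u_i$ with $1$. Its coordinates sum to at most $M(1-r)+1\le M$, so $y=(0,\hat u)\in X_0\cap C_i$. Since $1-u_i'\ge r'$, inequality (4) gives

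$$(\ell^2+1)r'^2\le\ell^2r^2+(1-u_i)^2-\sigma\chi^2(1-u_i-pr)^2+\eta.$$

The function $\xi\mapsto\xi^2-\sigma\chi^2(\xi-pr)^2$ is nondecreasing on $[0,1]$, so we may replace $1-u_i$ with $1$. Using $1-\chi^2\le\ell^{-2}$, we get

$$(\ell^2+1)r'^2\le(\ell^2+1)r^2-q(r)+\ell^{-2}+\eta\le(\ell^2+1)r^2-\eta.$$

In both cases $r'^2\le\max\{r_2^2,r^2-\zeta\}$, where $\zeta=\eta/(\ell^2+1)$. Property 2 therefore holds for

$$Z_j:=\big\{x\in X_0:\ r^2\le\max\{r_2^2,1-j\zeta\}\big\},\qquad Z:=\{x\in X_0:\ r\le r_2\}.$$

Finally, the apex $y^*=(\ell,0)$ has $d_i(y^*)=\chi(1-p)$ for all $i$. For $x\in Z$, (12) gives $\frac1m\sum_id_i(x)\ge\chi(1-pr_2-M/m)$. Property 3 follows from (10). □

**Corollary 3.2** *For the problem in Theorem 3.1, define $\Phi$ with $\omega_i=1/m$. Then $\delta>0$, and the following statements hold:*

1. *Start from any points of $Z$, and repeatedly adjoin $(\sigma,\eta)$-steps from points already obtained, or convex combinations of such points. Every resulting point $x$ has $\Phi(x)\ge\kappa'\delta$.*
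2. *Let $x_1\in X_0$ be arbitrary. Suppose that each $x_{n+1}$ is a convex combination of endpoints of nonempty finite strings of $(\sigma,\eta_n)$-steps starting at $x_n$, where $\eta_n\to0$. Then $\Phi(x_n)\ge\kappa'\delta$ for all large $n$.*

*Both statements remain true when $\Phi$ and $\delta$ are defined by any $\ell^s$-mean of the distances, $1\le s\le\infty$.*

*Proof* Property 1 and compactness give $\delta>0$. Each such mean lies between the arithmetic mean and the maximum, so $\Phi\ge\kappa'\delta$ on $Z$ by property 3. The set $Z$ is convex and invariant under the steps, which proves the first statement. For the second, choose $n_0$ with $\eta_n\le\eta$ for $n\ge n_0$. Induction gives $x_{n_0+j}\in Z_j$ for all $j$. □

When the users' points are averaged with fixed equal weights, the same obstruction occurs with two users in the plane.

**Proposition 3.3** *Let $\sigma\in(0,1]$ and $1<\kappa'<\kappa(\sigma)$. There are a triangle $X_0\subset\mathbb R^2$ and two half-planes, with equal weights and $\delta>0$, for which the following holds. If $x_1\in X_0$, $\eta_n\to0$, and each $x_{n+1}$ is the midpoint of $(\sigma,\eta_n)$-steps of the two users from $x_n$, then $\Phi(x_n)\ge\kappa'\delta$ for all large $n$.*

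*Proof* Keep the parameters from the proof of Theorem 3.1, and set

$$X_0=\{(\ell r,u):0\le r\le1,\ |u|\le1-r\},\qquad C_\pm=\{(\ell r,u):\pm u+pr\ge1\}.$$

On $X_0$ we have $\Phi^2=\chi^2((1-pr)^2+u^2)$, so $\delta=\chi(1-p)$. Put $V(x)=(\ell^2+1)r^2+u^2$.

Let $z_\pm=(\ell r_\pm,u_\pm)$ be $(\sigma,\eta)$-steps from $x$, with midpoint $x'=(\ell r',u')$. Since $1\mp u_\pm\ge r_\pm\ge0$,

$$\frac{(1-u_+)^2+(1+u_-)^2}2=\Big(\frac{(1-u_+)+(1+u_-)}2\Big)^2+u'^2\ge r'^2+u'^2.$$

Averaging (4) for the two users, with $y_\pm=(0,\pm1)$, therefore gives

$$V(x')\le\ell^2r^2+1+u^2-\sigma\chi^2(1-pr)^2+\eta\le V(x)-q(r)+2\eta.$$

If $r\ge r_1$, then $V(x')\le V(x)-\eta$. If $r<r_1$, then $q\ge-1$ and (11) give

$$V(x')\le(\ell^2+1)r_1^2+2+2\eta\le(\ell^2+1)r_2^2.$$

Hence $V(x_n)\le(\ell^2+1)r_2^2$ for all large $n$, and then $\Phi(x_n)\ge\chi(1-pr_2)\ge\kappa'\delta$. □

## 4 Algorithm and convergence result

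We now attain the lower bound. For $\sigma=1$, each user moves from $x$ toward $P_{C_i}x$ and stops at the point that is equally far from $C_i$ and from $X_0$.

> **Algorithm 1: Distributed method with balanced projections**
>
> **Initialization:** Choose $\sigma\in(0,1]$, positive stepsizes $\gamma_n$ and $x_1\in X_0$.
>
> **Local operators:** For $x\in X_0\setminus C_i$, let $t_i(x)\in(0,1]$ solve
> $$t(2-t)d_i(x)^2+d_0\big(x+t(P_{C_i}x-x)\big)^2=\sigma d_i(x)^2.\tag{13}$$
> For all other $x$, put $t_i(x)=1$. Define $T_ix:=x+t_i(x)(P_{C_i}x-x)$.
>
> **Iterative step:** Compute $x_{n+1}$ by (2).

We make three remarks on this definition.

(i) The function $t\mapsto d_0(x+t(P_{C_i}x-x))$ is convex, nonnegative and zero at $0$, so it is nondecreasing for $t\ge0$. The left side of (13) thus increases continuously and strictly on $[0,1]$, from $0$ to at least $d_i(x)^2$. Hence $t_i(x)$ exists and is unique. It depends only on $x$, $C_i$, $X_0$ and $\sigma$.

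(ii) For $x\in X_0\setminus C_i$, put $p=d_0(T_ix)/\|T_ix-x\|\in[0,1]$. Then (13) becomes (9), so $t_i(x)=\tau(p)$.

(iii) Since $\sigma/2\le t_i(x)\le1$, assumption (A1) holds with $\rho=1$. Also $\|T_ix-x\|\ge\sigma d_i(x)/2$, so $T_i$ satisfies the demi-closedness principle assumed in [10].

Below we write $R_i:=P_{X_0}T_i$. Although the relaxation depends on $x$, this operator is nonexpansive on $X_0$.

**Lemma 4.1** *For the operators of Algorithm 1 and all $x,x'\in X_0$,*

$$\|R_ix-R_ix'\|^2\le\|x-x'\|^2-\sigma\big(d_i(x)-d_i(x')\big)^2.\tag{14}$$

*In particular, $R_ix$ is a $\sigma$-step of user $i$ from $x$.*

*Proof* Put $\pi=P_{C_i}x$, $A=d_i(x)$ and $\beta=d_0(T_ix)$. Write $x=\pi+Ae$ and $T_ix=\pi+\mu e$, where $0\le\mu\le A$ and $e$ is a unit vector, arbitrary if $A=0$. Use primes for the corresponding quantities at $x'$. Then

$$\|x-x'\|^2-(A-A')^2=\|\pi-\pi'\|^2+2A\langle e,\pi-\pi'\rangle+2A'\langle e',\pi'-\pi\rangle+AA'\|e-e'\|^2.$$

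The same identity holds for $T_ix,T_ix'$ with $\mu,\mu'$ in place of $A,A'$. The first inner product is nonnegative if $A>0$, and the second if $A'>0$. Consequently,

$$\|T_ix-T_ix'\|^2-(\mu-\mu')^2\le\|x-x'\|^2-(A-A')^2.$$

Inequality (6) for $P_{X_0}$ gives

$$\|R_ix-R_ix'\|^2\le\|T_ix-T_ix'\|^2-(\beta-\beta')^2.$$

Equation (13) says that $\mu^2=\beta^2+(1-\sigma)A^2$, which is also true when $A=0$. The reverse triangle inequality in $\mathbb R^2$ yields

$$(\mu-\mu')^2\le(\beta-\beta')^2+(1-\sigma)(A-A')^2.$$

Adding the last three inequalities proves (14). Taking $x'\in X_0\cap C_i$ gives (4) with $\eta=0$. □

**Lemma 4.2** *Let $x\in X_0\setminus C_i$, $y\in X_0$ and $t>0$. Put $w=x+t(P_{C_i}x-x)$ and $p=d_0(w)/\|w-x\|\in[0,1]$. Then*

$$\langle P_{X_0}w-x,y-x\rangle\ge t\,d_i(x)\big[(1-tp(1-p))d_i(x)-d_i(y)\big].\tag{15}$$

*Proof* Put $a=P_{C_i}x-x$, $A=\|a\|$, $z=P_{X_0}w$ and $\nu=w-z$. Thus $z-x=ta-\nu$ and $\|\nu\|=ptA$. The projection inequality for $C_i$ gives

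$$\langle a,y-x\rangle=A^2+\langle a,P_{C_i}y-P_{C_i}x\rangle+\langle a,y-P_{C_i}y\rangle\ge A^2-A\,d_i(y).$$

The projection inequality for $X_0$ gives

$$\langle\nu,y-x\rangle\le\langle\nu,z-x\rangle=t\langle\nu,a\rangle-\|\nu\|^2\le t^2A^2p(1-p).$$

Multiply the first estimate by $t$ and subtract the second. □

**Lemma 4.3** *Let $T_i$ be any operators in (2) for which $R_i=P_{X_0}T_i$ satisfies (14) on $X_0$. Then $U:=\sum_i\omega_iR_i$ has a fixed point in $X_0$. For every such fixed point $\bar x$,*

$$\frac1n\sum_{j=1}^n\big(\Phi(x_j)-\Phi(\bar x)\big)^2\le\frac{E_n}\sigma.$$

*If $\gamma_n\to0$, then $\Phi(x_n)\to\Phi(\bar x)$.*

*Proof* The map $U:X_0\to X_0$ is nonexpansive, so it has a fixed point by Brouwer's theorem. Convexity of $\|\cdot\|^2$, (14) and the reverse triangle inequality give

$$\|Ux-\bar x\|^2\le\|x-\bar x\|^2-\sigma\big(\Phi(x)-\Phi(\bar x)\big)^2.\tag{16}$$

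By (8), $\|x_{j+1}-Ux_j\|\le\gamma_jL$. Hence $\|x_{j+1}-\bar x\|^2\le\|Ux_j-\bar x\|^2+2\gamma_jLD$. Combining this with (16) and summing proves the estimate.

The functions $x\mapsto\|U^jx-\bar x\|$ are $1$-Lipschitz and nonincreasing in $j$, so they converge uniformly on the compact set $X_0$. By (16), $\Phi(U^jx)\to\Phi(\bar x)$ uniformly on $X_0$. Since $\Phi$ is $1$-Lipschitz and $U$ is nonexpansive,

$$|\Phi(x_{n+j})-\Phi(\bar x)|\le L(\gamma_n+\dots+\gamma_{n+j-1})+\sup_{x\in X_0}|\Phi(U^jx)-\Phi(\bar x)|.$$

Let $n\to\infty$ and then $j\to\infty$. □

**Theorem 4.4** *For every problem satisfying (A2) and (A3), the iterates of Algorithm 1 satisfy*

$$\Big(\frac1n\sum_{j=1}^n\Phi(x_j)^2\Big)^{1/2}\le\kappa(\sigma)\,\delta+\sqrt{E_n/\sigma}\qquad(n\in\mathbb N).$$

*If $\gamma_n\to0$, then $\lim_n\Phi(x_n)$ exists and is at most $\kappa(\sigma)\delta$.*

*Proof* Let $\bar x\in X_0$ be a fixed point of $U$, and let $y$ minimize $\Phi$ on $X_0$. Remark (ii) and Lemmas 4.2 and 2.2 give

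$$\langle R_i\bar x-\bar x,y-\bar x\rangle\ge\frac1{2c}\Big(\frac{d_i(\bar x)^2}{\kappa^2}-d_i(y)^2\Big).$$

This also holds when $\bar x\in C_i$, since the left side is then zero. The weighted sum of the left sides vanishes, so $\Phi(\bar x)\le\kappa\delta$. Lemma 4.3 and the triangle inequality finish the proof. □

By Lemma 4.1 and Proposition 2.1, Algorithm 1 with $\gamma_n\to0$ belongs to the class in Corollary 3.2(2). Hence $\kappa(\sigma)$ is the exact optimal factor for that class. The next result shows that no closed convex invariant set can force a larger factor for any monotone norm of the distances.

**Proposition 4.5** *Let $Z\subset X_0$ be nonempty, closed and convex, and suppose that $R_i(Z)\subset Z$ for all the operators of Algorithm 1. For every $y\in X_0$, there is $x\in Z$ such that $d_i(x)\le\kappa(\sigma)d_i(y)$ for all $i\in\mathcal I$.*

*Proof* Put $\varphi_i(x)=\max\{0,d_i(x)-\kappa d_i(y)\}$. The map

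$$x\mapsto\frac{x+\sum_i\varphi_i(x)R_ix}{1+\sum_i\varphi_i(x)}$$

is continuous from $Z$ to $Z$, so it has a fixed point $x$. There, $\sum_i\varphi_i(x)\langle R_ix-x,y-x\rangle=0$. If $\varphi_i(x)>0$, then (15) and $1-\tau(p)p(1-p)\ge1/\kappa$ show that the $i$th inner product is positive. Therefore all $\varphi_i(x)$ vanish. □

## 5 Exact constants for other operators

We first consider constant relaxations. The case $\lambda=1$ is the choice made in the experiments of [10].

**Theorem 5.1** *Let $0<\lambda<2$, $T_i=\mathrm{Id}+\lambda(P_{C_i}-\mathrm{Id})$ and $\gamma_n\to0$. The iterates of (2) satisfy*

$$\lim_{n\to\infty}\Phi(x_n)\le\frac4{4-\lambda}\,\delta.$$

*Every smaller factor fails on some triangle with two half-planes, for all objective functions, starting points and vanishing stepsizes.*

*Proof* By (6), inequality (14) holds with $\sigma=\lambda(2-\lambda)$, so Lemma 4.3 applies. Let $\bar x$ be a fixed point of $U$ and let $y$ minimize $\Phi$ on $X_0$. Sum (15) with $t=\lambda$ and weights $\omega_i$, using $p(1-p)\le1/4$. Users with $\bar x\in C_i$ contribute zero. We obtain

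$$(1-\lambda/4)\Phi(\bar x)^2\le\sum_i\omega_id_i(\bar x)d_i(y)\le\Phi(\bar x)\,\delta,$$

which proves the bound.

For sharpness, take equal weights, $\varepsilon>0$ and

$$a_\pm=(\varepsilon,\pm1),\qquad z_\pm=(0,\pm\lambda/2),\qquad y=(\lambda/(4\varepsilon),0),$$

$$X_0=\operatorname{conv}\{z_+,z_-,y\},\qquad C_\pm=\{\xi\in\mathbb R^2:\langle a_\pm,\xi\rangle\ge1+\varepsilon^2\}.\tag{17}$$

Since $\langle a_++a_-,\xi\rangle\le\lambda/2<2$ on $X_0$, we have $\delta>0$. Moreover, $P_{C_\pm}0=a_\pm$. The vector $\lambda a_\pm-z_\pm=\lambda(\varepsilon,\pm1/2)$ is orthogonal to $y-z_\pm$ and has negative inner product with $z_\mp-z_\pm$. Hence $R_\pm0=z_\pm$ and $U0=0$. Lemma 4.3 gives $\Phi(x_n)\to\Phi(0)$, and

$$\frac{\Phi(0)}\delta\ge\frac{\Phi(0)}{\Phi(y)}=\frac{1+\varepsilon^2}{1+\varepsilon^2-\lambda/4}\longrightarrow\frac4{4-\lambda}\qquad(\varepsilon\to0).\qquad\square$$

For $\sigma=\lambda(2-\lambda)$, we have $\alpha<\tau(0)/4\le\lambda/4$. Thus every constant relaxation has a strictly larger worst-case factor than Algorithm 1 with the same $\sigma$.

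We next return to the residual in (3), with no restriction beyond (A1)–(A3). Put

$$K(\rho):=\begin{cases}\sqrt{2/\rho},&0<\rho\le1/2,\\[2pt] 4/(2\rho+1),&\rho\ge1/2.\end{cases}$$

**Theorem 5.2** *Under (A1)–(A3), the iterates of (2) satisfy*

$$\mathcal R_n\le K(\rho)\,\delta+\sqrt{\frac{E_n+D^2/n^2}{\rho}}\qquad(n\in\mathbb N).$$

*For every $\rho>0$ and $K'<K(\rho)$, there are a problem with two users, $k\le3$, $f_i=0$ and continuous operators, and a starting point, such that $\delta>0$ and $\mathcal R_n>K'\delta$ for all $n$.*

*Proof* Let $y$ minimize $\Phi$ on $X_0$. Consider the arrays, indexed by $1\le j\le n$ and $i\in\mathcal I$,

$$\mathbf g_{j,i}=T_ix_j-x_j,\qquad\mathbf v_{j,i}=x_{j,i}-x_j,\qquad\mathbf e_{j,i}=P_{C_i}y-y.$$

Give them the inner product $\frac1n\sum_{j,i}\omega_i\langle\cdot,\cdot\rangle$, so that $\|\mathbf g\|=\mathcal R_n$ and $\|\mathbf e\|=\delta$. Assumption (A1) at $P_{C_i}y$ and inequality (7) give

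$$(1+\rho)\|\mathbf g_{j,i}\|^2\le2\langle\mathbf g_{j,i},\mathbf e_{j,i}\rangle+2\langle\mathbf g_{j,i},y-x_j\rangle,$$

$$\langle\mathbf g_{j,i},y-x_j\rangle\le\langle\mathbf v_{j,i},y-x_j\rangle+\langle\mathbf g_{j,i}-\mathbf v_{j,i},\mathbf v_{j,i}\rangle+\gamma_jLD.$$

We also have

$$2\sum_i\omega_i\langle\mathbf v_{j,i},y-x_j\rangle=\|x_j-y\|^2-\|x_{j+1}-y\|^2+\|x_{j+1}-x_j\|^2.$$

Averaging over $j$ and $i$ yields

$$(1+\rho)\|\mathbf g\|^2\le2\langle\mathbf g,\mathbf e\rangle+2\langle\mathbf g-\mathbf v,\mathbf v\rangle+\frac1n\sum_{j=1}^n\|x_{j+1}-x_j\|^2+E_n.\tag{18}$$

Decompose $\mathbf g=\mathbf g^0+\mathbf g^1$ orthogonally, where $\mathbf g^0$ is the mean over $j$ for each user. Decompose $\mathbf v$ in the same way, and put $s_0=\|\mathbf g^0\|$ and $s_1=\|\mathbf g^1\|$. The mean of the vectors $x_{j+1}-x_j$ has norm at most $D/n$, so

$$\frac1n\sum_{j=1}^n\|x_{j+1}-x_j\|^2\le\frac{D^2}{n^2}+\|\mathbf v^1\|^2.$$

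Furthermore,

$$\langle\mathbf g,\mathbf e\rangle\le s_0\delta,\qquad2\langle\mathbf g^0-\mathbf v^0,\mathbf v^0\rangle\le\frac{s_0^2}2,\qquad2\langle\mathbf g^1-\mathbf v^1,\mathbf v^1\rangle+\|\mathbf v^1\|^2\le s_1^2.$$

With $\hat\rho=\rho+1/2$ and $E=E_n+D^2/n^2$, inequality (18) therefore implies

$$\hat\rho\,(s_0-\delta/\hat\rho)^2+\rho s_1^2\le\delta^2/\hat\rho+E.$$

Move $(s_0,s_1)$ toward the center $(\delta/\hat\rho,0)$. Within Euclidean distance $\sqrt{E/\rho}$, we reach a point $(\bar s_0,\bar s_1)$ satisfying the same inequality with $E=0$. For this point,

$$0\le\bar s_0\le2\delta/\hat\rho,\qquad\rho(\bar s_0^2+\bar s_1^2)\le2\bar s_0\delta-\bar s_0^2/2.$$

The last expression is always at most $2\delta^2$. If $\rho\ge1/2$, it is increasing on the allowed interval, and so is at most $\rho(2\delta/\hat\rho)^2$. Since $\mathcal R_n^2=s_0^2+s_1^2$, the upper bound follows. For sharpness we consider two cases.

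*Case 1: $\rho\ge1/2$.* Use (17) with $\lambda=2/(1+\rho)$, $f_i=0$ and $x_1=0$. The relaxed projections satisfy (A1) by (6). The iterates are constant and $\mathcal R_n=\lambda\Phi(0)$. As $\varepsilon\to0$, the ratio $\mathcal R_n/\delta$ tends to $4\lambda/(4-\lambda)=K(\rho)$.

*Case 2: $\rho<1/2$.* Use (17) with $\lambda=4/3$, and let $d_\pm$ and $\Phi$ refer to that planar problem. Put $\nu=\sqrt{2(1-2\rho)/(9\rho)}$. On $\mathbb R^2\times\mathbb R$, define

$$T_\pm(\xi,w)=\Big(\xi+\tfrac43(P_{C_\pm}\xi-\xi),\ -\operatorname{sgn}(w)\,\phi\Big),\qquad\phi=\min\{|w|,\nu d_\pm(\xi)\}.$$

These operators are continuous, with fixed point sets $C_\pm\times\{0\}$. For $x=(\xi,w)$ and a fixed point $y$, inequality (6) gives

$$\|T_\pm x-y\|^2+\rho\|T_\pm x-x\|^2-\|x-y\|^2\le-\tfrac89(1-2\rho)d_\pm(\xi)^2+\phi^2+\rho(\phi+|w|)^2-w^2.$$

The last three terms sum to at most

$$(1+2\rho)\phi^2-(1-2\rho)w^2\le4\rho\phi^2\le\tfrac89(1-2\rho)d_\pm(\xi)^2,$$

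so (A1) holds.

Put $w_0=\nu\Phi(0)$ and take the common set $X_0\times[-w_0,w_0]$. The value of $\delta$ is unchanged. With $f_i=0$ and $x_1=(0,w_0)$, the iterates alternate between $(0,w_0)$ and $(0,-w_0)$. Hence

$$\mathcal R_n^2=\Big(\frac{16}9+4\nu^2\Big)\Phi(0)^2=\frac8{9\rho}\Phi(0)^2.$$

As $\varepsilon\to0$, we have $\Phi(0)/\delta\to3/2$, and so $\mathcal R_n^2/\delta^2\to2/\rho$. □

## 6 Example

The experiments in [10] use a box, half-spaces and the objectives $f_i=\frac12\|\cdot-c_i\|^2$. We give an inconsistent problem of this form whose limiting violation can be computed exactly. By Lemma 4.3, the limits below hold for all $c_i$, all starting points and all vanishing stepsizes.

Let $m=k\ge2$, $\omega_i=1/k$, $X_0=[0,2]^k$ and $\mathbf 1=(1,\dots,1)$. Let $a_i$ have $i$th coordinate $-2$ and all other coordinates $1/(k-1)$. Put

$$A^2=\|a_i\|^2=4+\frac1{k-1},\qquad C_i=\{x:\langle a_i,x\rangle\ge A^2-1\}.$$

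Since $\sum_ia_i=-\mathbf 1$, the mean of the distances $d_i(x)$ is at least $(A^2-1)/A$ on $X_0$. All distances have this value at the origin, so $\delta=(A^2-1)/A$.

For $T_i=P_{C_i}$, we have $T_i\mathbf 1=\mathbf 1+a_i$ and $R_i\mathbf 1=\mathbf 1+a_i+e_i$. These points average to $\mathbf 1$, and therefore

$$\lim_{n\to\infty}\frac{\Phi(x_n)}\delta=\frac{A^2}{A^2-1}=\frac{4k-3}{3k-2}.$$

Thus the factor $4/3$ is also sharp over boxes of arbitrary dimension. Already for $k=2$, the ratio is $5/4$, which exceeds $\kappa(1)\approx1.207$.

For Algorithm 1 with $\sigma=1$ and $k=2$, put $s=4/(4+\sqrt5)$ and $\bar x=(s,s)$. The point $\bar x+sa_1=(-s,2s)$ lies on the segment from $\bar x$ to $P_{C_1}\bar x$, at distance $s$ from both $C_1$ and $X_0$. Hence $R_1\bar x=(0,2s)$ and, by symmetry, $R_2\bar x=(2s,0)$. So $\bar x$ is a fixed point of $U$, and

$$\lim_{n\to\infty}\frac{\Phi(x_n)}\delta=1+\frac1{4+\sqrt5}\approx1.160.$$

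## References

1. Baillon, J.-B., Combettes, P.L., Cominetti, R.: There is no variational characterization of the cycles in the method of periodic projections. J. Funct. Anal. **262**, 400–408 (2012)
2. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, New York (2017)
3. Censor, Y., Eggermont, P.P.B., Gordon, D.: Strong underrelaxation in Kaczmarz's method for inconsistent systems. Numer. Math. **41**, 83–92 (1983)
4. Censor, Y., Tom, E.: Convergence of string-averaging projection schemes for inconsistent convex feasibility problems. Optim. Methods Softw. **18**, 543–554 (2003)
5. Censor, Y., Zaknoon, M.: Algorithms and convergence results of projection methods for inconsistent feasibility problems: a review. arXiv:1802.07529 (2018)
6. Cesa-Bianchi, N., Long, P.M., Warmuth, M.K.: Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. IEEE Trans. Neural Netw. **7**, 604–619 (1996)
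7. Choi, W., Kim, J.: On the convergence analysis of the decentralized projected gradient descent method. arXiv:2303.08412 (2023)
8. Combettes, P.L., Bondon, P.: Hard-constrained inconsistent signal feasibility problems. IEEE Trans. Signal Process. **47**, 2460–2468 (1999)
9. Correa, J.R., Schulz, A.S., Stier-Moses, N.E.: Selfish routing in capacitated networks. Math. Oper. Res. **29**, 961–976 (2004)
10. Ekkarntrong, N., Arunrat, T., Nimana, N.: Convergence of a distributed method for minimizing sum of convex functions with fixed point constraints. J. Inequal. Appl. (2021)
11. Nedić, A.: Random algorithms for convex minimization problems. Math. Program. **129**, 225–253 (2011)
12. Pathak, R., Wainwright, M.J.: FedSplit: an algorithmic framework for fast federated optimization. In: Advances in Neural Information Processing Systems 33 (2020)
13. Roughgarden, T., Tardos, É.: How bad is selfish routing? J. ACM **49**, 236–259 (2002)
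14. Yuan, H., Zaheer, M., Reddi, S.: Federated composite optimization. In: Proceedings of the 38th International Conference on Machine Learning (2021)
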